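# Proportionality in Temporal Voting with a Changing Electorate

Claude

*Autonomous unpublished manuscript*

## Abstract

In temporal voting, $n$ voters select one candidate in each of $\ell$ rounds. The standard proportionality axioms measure a group against all $n$ voters, including those who are absent from the rounds in question. We ask whether a group can instead be measured against the turnout of each round or, more generally, by arbitrary round-dependent voter weights. Offline, the answer is positive: an outcome that provides extended justified representation (EJR) always exists. Our main result is an ascending auction that provides proportional justified representation in polynomial time for arbitrary weights. A second polynomial-time algorithm meets every EJR demand $\alpha$ up to an additive $O(\sqrt{\alpha\log n})$; computing exact EJR in polynomial time remains open in general. For deterministic online rules, even justified representation is unattainable. Nevertheless, under turnout weights any fixed fraction below one of the EJR demands can be met online up to an additive $O(\log n)$, which is the optimal order. Under arbitrary weights, no constant fraction can be met online.

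## 1 Introduction

A research institute is planning a year of weekly seminars. It asks its staff and visitors which speakers they would like to hear during the weeks when they will be in residence. Thirty people are present in any given week, but a thousand pass through over the year. Ten permanent members agree on a speaker every week. How many seminars should go their way?

This is a question about *temporal voting*, where voters submit an approval ballot for each round and one candidate wins each round. Bulteau et al. (2021) and Chandak et al. (2024) brought to this model the multiwinner axioms of *justified representation* (JR), *proportional justified representation* (PJR), and *extended justified representation* (EJR) (Aziz et al. 2017; Sánchez-Fernández et al. 2017). Under these axioms, a group $S$ that agrees in $\beta$ rounds can demand $\lfloor\beta|S|/n\rfloor$ rounds. Our ten researchers can thus demand $\lfloor 52\cdot 10/1000\rfloor=0$ seminars. Yet they form a third of every audience, which suggests that they deserve 17.

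The discrepancy arises because the denominator counts voters with empty ballots. Such ballots play a visible role in the work of Elkind et al. (2025): with two candidates, verifying JR is coNP-complete if they are allowed and easy if they are not. This raises a more basic question. *Can proportionality be guaranteed if each round is divided only among those who take part in it?* The same question arises whenever voting power changes over time, for instance when shareholders trade their shares.

### 1.1 Our Contributions

We let each voter have a weight in each round. A group can demand the total weight that it holds in the rounds where it agrees, rounded down. Uniform weights give the standard axioms. *Turnout weights*, which split each round equally among the voters with non-empty ballots, give strictly stronger axioms for ordinary temporal elections. All of our offline results hold for arbitrary weights.

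We first show that EJR outcomes always exist (Section 3). This is a short extension of the two-stage Greedy Cohesive Rule of Elkind et al. (2025). It takes time exponential in $n$ in general, and polynomial time for their monotonic elections.

Efficient computation needs a different approach, as Proportional Approval Voting (PAV) and all deterministic round-by-round rules fail even JR under turnout weights. Our main result is that PJR can nevertheless be achieved in polynomial time (Section 4). The algorithm treats voters as co-owners of the rounds and auctions the rounds to them, so that every price increase makes the owners richer. We show that the auction ends after at most $\ell^2$ sales.

For EJR, we compute in polynomial time a lottery that meets all demands in expectation. We then round it deterministically, losing $O(\sqrt{\alpha\log n})$ on a demand of $\alpha$ (Section 5). We do not settle whether exact EJR can be computed in polynomial time.

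Finally, we show that the online setting separates the three kinds of weights (Section 6). Exact PJR is known to be achievable under uniform weights. Under turnout weights, a constant fraction of the EJR demands can be guaranteed, but only with an additive loss of $\Theta(\log n)$. Under arbitrary weights, no constant fraction can be guaranteed.

### 1.2 Related Work

The study of temporal, or perpetual, voting was initiated by Lackner (2020). For uniform weights, Chandak et al. (2024) show that Sequential Phragmén provides PJR online and that local search PAV provides EJR in polynomial time. Elkind et al. (2025) study verification and rule out semi-online EJR. Borodin and Lueger (2026) study online rules further.

Phillips et al. (2025) strengthen temporal EJR to EJR+ and full justified representation (FJR). Teh (2026) gives a polynomial-time algorithm for a common strengthening of both, called FJR+. Masařík et al. (2024) treat general feasibility constraints. These works broaden the kinds of agreement that justify a claim, but they measure groups against a fixed electorate. Our strengthening is in a different direction (see Example 2.3). To our knowledge, the justified representation axioms have not been studied with round-dependent weights.

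Changing participation has been studied for individuals and for disjoint parties. For a single voter, our turnout share is the fair share of the carpool problem (Fagin and Williams 1983; Ajtai et al. 1998). Cembrano et al. (2025) study online apportionment with changing vote shares. Offline, such shares can be rounded by network flows. In our setting the claimants are exponentially many overlapping groups, and it is NP-hard to tell whether one of them has been neglected.

Our auction builds on ascending auctions for assignment (Demange et al. 1986) and for exchange markets (Garg and Kapoor 2006). The idea that voters pay jointly for the candidates they approve comes from priceability (Peters and Skowron 2020).

## 2 Preliminaries

We follow the notation of Elkind et al. (2025). A *temporal election* has a set of voters $N=[n]$, a set of candidates $P=\{p_1,\dots,p_m\}$, and $\ell$ rounds. In round $t$, voter $i$ approves a possibly empty set $s_{i,t}\subseteq P$. We write $N_{p,t}=\{i: p\in s_{i,t}\}$. An election is *monotonic* if $s_{i,t}\subseteq s_{i,t+1}$ for all $i\in N$ and $t<\ell$.

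A *group* is a non-empty set $S\subseteq N$. It *agrees* in the rounds
$$T(S)=\Big\{t\in[\ell]:\bigcap_{i\in S}s_{i,t}\ne\varnothing\Big\}.$$
For an *outcome* $\mathbf o\in P^\ell$, the *satisfaction* of voter $i$ and the *coverage* of group $S$ are
$$\mathit{sat}_i(\mathbf o)=|\{t:o_t\in s_{i,t}\}|,\qquad \mathit{cov}_S(\mathbf o)=\Big|\Big\{t:o_t\in\bigcup_{i\in S}s_{i,t}\Big\}\Big|.$$

**Definition 2.1.** A *weighted election* is a temporal election together with rational weights $w_{i,t}\ge0$ such that $\sum_{i\in N}w_{i,t}\le1$ for each round $t$. Let $w_t(S)=\sum_{i\in S}w_{i,t}$. The *share* and the *demand* of a group $S$ are
$$d(S)=\sum_{t\in T(S)}w_t(S)\qquad\text{and}\qquad\alpha(S)=\lfloor d(S)\rfloor .$$

**Definition 2.2.** An outcome $\mathbf o$ of a weighted election provides

- *JR* if $\mathit{cov}_S(\mathbf o)\ge1$ for every group $S$ with $\alpha(S)\ge1$;
- *PJR* if $\mathit{cov}_S(\mathbf o)\ge\alpha(S)$ for every group $S$;
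- *EJR* if every group $S$ has a member $i$ with $\mathit{sat}_i(\mathbf o)\ge\alpha(S)$.

EJR implies PJR, which implies JR. The *uniform weights* $w_{i,t}=1/n$ recover the standard axioms.

Let $n_t$ be the number of voters with $s_{i,t}\ne\varnothing$. The *turnout weights* are $w_{i,t}=1/n_t$ for these voters and $w_{i,t}=0$ for all others. They satisfy $w_t(S)=|S|/n_t\ge|S|/n$ for $t\in T(S)$. Hence each axiom under turnout weights implies its standard counterpart. The converse fails by a wide margin.

**Example 2.3.** Let $P=\{p,q\}$, $\ell\ge3$, and $n=2\ell+1$. In round $t$, voter $1$ approves $\{p\}$, voters $2t$ and $2t+1$ approve $\{q\}$, and all other ballots are empty. No outcome generates a total satisfaction of more than $2\ell<n$. Hence neither standard EJR nor the FJR+ axiom of Teh (2026) constrains the outcome at all. Under turnout weights, however, $\alpha(\{1\})=\lfloor\ell/3\rfloor$.

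PAV maximizes $\sum_iH_{\mathit{sat}_i(\mathbf o)}$, where $H_k=1+\frac12+\dots+\frac1k$. Replacing $p$ with $q$ in any round gains $2$ and loses at most $1$. Thus the only local optimum is $(q,\dots,q)$, which gives voter $1$ nothing.

We will twice use the following inequality, which follows from the power series of its left-hand side (with $0\ln0=0$):
$$(1-\theta)\ln(1-\theta)\ge-\theta+\theta^2/2\qquad\text{for }\theta\in[0,1].\tag{1}$$

## 3 Existence of EJR Outcomes

Building on Bulteau et al. (2021), Elkind et al. (2025) adapt the Greedy Cohesive Rule (Bredereck et al. 2019; Peters et al. 2021) to temporal elections in two stages. The first stage selects disjoint groups, and the second serves them in order of increasing agreement. We keep the first stage and replace the second with a matching.

**Theorem 3.1.** *Every weighted election has an outcome that provides EJR. Such an outcome can be found in time $2^n$ times a polynomial in the input size, and in polynomial time if the election is monotonic.*

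*Proof.* Start with $R=N$. While $R$ contains a group with positive demand, select a group $V\subseteq R$ of maximum demand and remove its members from $R$. Let $V_1,\dots,V_k$ be the selected groups, in order.

For $J\subseteq[k]$, let $T_J=\bigcup_{j\in J}T(V_j)$. As the groups are disjoint,
$$|T_J|\ge\sum_{t\in T_J}\sum_{j\in J}w_t(V_j)\ge\sum_{j\in J}d(V_j)\ge\sum_{j\in J}\alpha(V_j).$$
Apply Hall's theorem to $\alpha(V_j)$ copies of each $V_j$. It gives pairwise disjoint sets of rounds $T_j\subseteq T(V_j)$ with $|T_j|=\alpha(V_j)$, which can be found by bipartite matching. In each round of $T_j$, select a candidate approved by all of $V_j$. Fill the remaining rounds arbitrarily.

Every group $S$ with $\alpha(S)>0$ intersects a selected group; let $V_j$ be the first one. When $V_j$ was selected we had $S\subseteq R$, so $\alpha(V_j)\ge\alpha(S)$. Thus each voter in $S\cap V_j$ has satisfaction at least $\alpha(S)$.

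In general, each $V_j$ is found by enumerating the subsets of $R$. Now suppose that the election is monotonic, and let $V\subseteq R$ have positive demand. Let $t=\min T(V)$, and let $p$ be approved by all of $V$ in round $t$. The group $R\cap N_{p,t}$ contains $V$ and agrees in rounds $t,\dots,\ell$, so its demand is at least $\alpha(V)$. It therefore suffices to examine the $m\ell$ sets of this form. ∎

## 4 Finding PJR Outcomes in Polynomial Time

The first stage above is NP-hard in general. Indeed, applied to the voters with zero satisfaction, it would decide whether a given outcome provides JR. We will now show how to serve all groups without identifying any of them.

### 4.1 An Ascending Auction

Weight in one round is not interchangeable with weight in another, since some rounds are more contested than others. Our algorithm uses prices to find the exchange rates.

Each round $t$ has an integer price $\pi_t$. Voter $i$ owns a fraction $w_{i,t}$ of round $t$, so her *wealth* is $b_i=\sum_tw_{i,t}\pi_t$. The supporters of a candidate buy a round by pledging *fractions* of their wealth. We denote the fraction that $i$ has pledged to round $t$ by $f_{i,t}$, and her unpledged fraction by $r_i$. A round may be sold again at a higher price, in which case the earlier pledges to it are released.

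---

**Algorithm 1: Auction of the rounds**

1. Let $K=(\ell+1)^3$. For all $i$ and $t$, set $\pi_t\leftarrow1$, $o_t\leftarrow p_1$, and $f_{i,t}\leftarrow0$.
2. For all $i$, set $b_i\leftarrow\sum_tw_{i,t}\pi_t$ and $r_i\leftarrow1-\sum_tf_{i,t}$.
3. Find a pair $(p,t)$ that maximizes $\frac1{\pi_t}\sum_{i\in N_{p,t}}r_ib_i$. Let $\gamma$ be the maximum value.
4. If $\gamma<1$, return $\mathbf o$.
5. *Sell* round $t$:
   - set $o_t\leftarrow p$;
   - set $f_{i,t}\leftarrow\lfloor Kr_i/\gamma\rfloor/K$ for $i\in N_{p,t}$, and $f_{i,t}\leftarrow0$ for all other $i$;
   - set $\pi_t\leftarrow\pi_t+1$.
6. Go to Step 2.

---

The rounding in Step 5 serves only to keep the numbers short.

**Theorem 4.1.** *For every weighted election, Algorithm 1 makes at most $\ell^2$ sales, runs in polynomial time, and outputs an outcome that provides PJR.*

Since wealth grows with prices, it is conceivable that the bidding never stops. Our first lemma rules this out by showing that the unpledged wealth stays bounded.

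**Lemma 4.2.** *After each execution of Step 2, we have $r_i\ge0$ for all voters $i$, and every round $\tau$ satisfies*
$$\pi_\tau\le\ell+1\qquad\text{and}\qquad\sum_if_{i,\tau}b_i>\pi_\tau-1-\frac1\ell.\tag{2}$$

*Proof.* The claims hold initially. Suppose that they hold just before round $t$ is sold; below, all quantities refer to this moment.

As $\gamma\ge1$, the new pledge of voter $i$ is at most $r_i$. Hence her unpledged fraction remains non-negative.

The weights in each round sum to at most $1$, so $\sum_ib_i\le\sum_\tau\pi_\tau\le\ell(\ell+1)$. By (2),
$$\sum_ir_ib_i\le\sum_\tau\Big(\pi_\tau-\sum_if_{i,\tau}b_i\Big)<\ell\Big(1+\frac1\ell\Big)=\ell+1.$$
Consequently, $\pi_t\le\gamma\pi_t\le\sum_ir_ib_i<\ell+1$. As $\pi_t$ is an integer, the new price $\pi_t+1$ is at most $\ell+1$.

Before rounding, the new pledges are worth $\sum_{i\in N_{p,t}}r_ib_i/\gamma=\pi_t$. Rounding loses at most $\sum_ib_i/K\le\ell/(\ell+1)^2<1/\ell$. Thus the pledges are worth more than $(\pi_t+1)-1-1/\ell$, as required for round $t$. The prices and pledges of the other rounds do not change. Finally, recomputing the wealths can only increase them, which preserves (2). ∎

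Next, we relate prices to shares. For a group $S$ and a voter $i\in S$, let
$$e_i^S=\sum_{t\in T(S)}w_{i,t}.$$
These numbers do not depend on the prices, and they sum to $d(S)$.

**Lemma 4.3.** *For any positive prices, any group $S$, and any numbers $z_1,\dots,z_n\ge0$,*
$$\sum_{i\in S}z_ie_i^S\le\max_{p,t}\frac1{\pi_t}\sum_{i\in N_{p,t}}z_ib_i .$$

*Proof.* If $T(S)=\varnothing$, the left-hand side is $0$. Otherwise, let $t$ be a cheapest round in $T(S)$, and choose $p$ with $S\subseteq N_{p,t}$. Then $b_i\ge\pi_te_i^S$ for each $i\in S$, so the pair $(p,t)$ establishes the inequality. ∎

*Proof of Theorem 4.1.* By Lemma 4.2, each round is sold at most $\ell$ times. Each iteration takes $O(nm\ell)$ arithmetic operations. Prices are integers in $[\ell+1]$ and pledges are multiples of $1/K$ in $[0,1]$, so all numbers have polynomial length.

Fix a group $S$. By Lemma 4.3 with $z_i=r_i$, every execution of Step 3 satisfies
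$$\sum_{i\in S}r_ie_i^S\le\gamma.\tag{3}$$
When round $t$ is sold, the new pledges satisfy $f_{i,t}\le r_i/\gamma$. Therefore
$$\sum_{i\in S}f_{i,t}e_i^S\le1.\tag{4}$$
Inequality (4) does not involve prices, so later price increases do not affect it. It is trivial for rounds that have never been sold. Hence it holds for every round at termination.

Moreover, $f_{i,t}>0$ only if $i$ approves $o_t$ in round $t$. Thus the left-hand side of (4) is positive for at most $\mathit{cov}_S(\mathbf o)$ rounds. At termination we have $\gamma<1$, so (3) and (4) give
$$d(S)=\sum_{i\in S}r_ie_i^S+\sum_{t}\sum_{i\in S}f_{i,t}e_i^S<1+\mathit{cov}_S(\mathbf o).$$
As coverage is an integer, $\mathit{cov}_S(\mathbf o)\ge\alpha(S)$. ∎

### 4.2 Guarantees for Individual Members

If voters pledge in fixed denominations, the auction gives EJR-style guarantees.

**Proposition 4.4.** *Given a weighted election and rationals $h_1\ge\dots\ge h_\ell\ge0$ with $\sum_kh_k\le1$, we can find in polynomial time an outcome with the following property. For each $k\in[\ell]$, every group $S$ with $h_k\,d(S)\ge1$ has a member whose satisfaction is at least $k$.*

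*Proof.* Give each voter $\ell$ coins, representing the fractions $h_1,\dots,h_\ell$ of her wealth. Let $z_i$ be the size of the largest unpledged coin of $i$, or $0$ if she has none. In Step 3, replace $r_i$ with $z_i$. In Step 5, each voter in $N_{p,t}$ who has an unpledged coin pledges her largest one, and the coins previously pledged to round $t$ are released.

We have $0\le z_i\le r_i$, and the new pledges are worth $\gamma\pi_t\ge\pi_t$. Hence the proof of Lemma 4.2 still applies, and there are at most $\ell^2$ sales.

At termination, a voter with satisfaction below $k$ has pledged fewer than $k$ coins, so $z_i\ge h_k$. If this holds for all members of $S$, then Lemma 4.3 gives $h_k\,d(S)\le\gamma<1$. ∎

Setting $h_1=\dots=h_a=1/a$, and all other $h_k$ to $0$, meets the EJR requirement exactly for all groups of any one prescribed demand $a$. Setting $h_k=1/(kH_\ell)$ gives every group $S$ a member with satisfaction at least $\lfloor d(S)/H_\ell\rfloor$. The next section replaces this logarithmic factor with an additive loss.

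## 5 Approximating EJR in Polynomial Time

A *fractional outcome* is a vector $\mathbf x=(x_{p,t})\ge0$ with $\sum_px_{p,t}=1$ for every round $t$. It describes a lottery that selects $p$ in round $t$ with probability $x_{p,t}$. For any vector $\mathbf x\ge0$, we write
$$\mathit{sat}_i(\mathbf x)=\sum_t\sum_{p\in s_{i,t}}x_{p,t}.$$

We process the possible demands from largest to smallest, as in the Greedy Justified Candidate Rule (Brill and Peters 2023). Here, however, voters pay in kind. At level $a$, one unit of satisfaction costs a voter a $1/a$ fraction of her weight *in every round*. A round can be used only to the extent that weight in that round has been handed in.

**Theorem 5.1.** *Given a weighted election, we can find in polynomial time a fractional outcome $\mathbf x$ such that every group $S$ has a member $i$ with $\mathit{sat}_i(\mathbf x)\ge\alpha(S)$.*

*Proof.* Each voter has a credit $u_i$, initially $0$. For $a=\ell,\ell-1,\dots,1$, find an optimal vertex $(\mathbf x^a,\mathbf y^a)$ of the following linear program, and then add $y_i^a$ to $u_i$ for each $i$:
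$$
\begin{aligned}
\text{maximize}\quad&\textstyle\sum_iy_i\quad\text{over }\mathbf x\ge0,\ \mathbf y\ge0\\
\text{subject to}\quad&y_i\le\mathit{sat}_i(\mathbf x)&&\text{for all }i,&&(5)\\
&y_i\le\max\{0,a-u_i\}&&\text{for all }i,&&(6)\\
&\textstyle\sum_px_{p,t}\le\frac1a\sum_iw_{i,t}y_i&&\text{for all }t.&&(7)
\end{aligned}
$$
The feasible region is bounded and contains the origin. Let $\mathbf x^*=\sum_a\mathbf x^a$.

We first show that no round is overused. Consider a voter $i$ whose final credit is positive, and let $a^*$ be the smallest level with $y_i^{a^*}>0$. By (6), her final credit is at most $a^*$. Hence $\sum_ay_i^a/a\le\sum_ay_i^a/a^*\le1$. For a voter with zero credit this sum is $0$. Summing (7) over all levels therefore gives
$$\sum_px^*_{p,t}\le\sum_iw_{i,t}\le1.$$
We complete $\mathbf x^*$ to a fractional outcome by assigning the rest of each round to $p_1$. By (5), the satisfaction of each voter is at least her final credit.

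Now let $S$ be a group with $\alpha(S)=a\ge1$; note that $a\le\ell$. Suppose that after level $a$ all members of $S$ have credit below $a$. Then (6) is slack at $(\mathbf x^a,\mathbf y^a)$ for every $i\in S$. For a small $\delta>0$, modify this solution as follows:

- for each $t\in T(S)$, pick a candidate $p$ with $S\subseteq N_{p,t}$, and increase $x^a_{p,t}$ by $\delta w_t(S)$;
- for each $i\in S$, increase $y_i^a$ by $\delta a$.

The satisfaction of each member of $S$ grows by $\delta d(S)\ge\delta a$, so (5) is preserved. Constraint (6) is preserved if $\delta$ is small enough. In (7), the right-hand side grows by $\delta w_t(S)$, and the left-hand side grows by at most this amount. The objective increases, contradicting optimality. Hence some member of $S$ has credit at least $a$.

It remains to bound the lengths of the numbers. Earlier solutions enter a program only through the right-hand side of (6). After clearing the denominators of the constraint matrix, Cramer's rule shows that each level multiplies the common denominator of the credits by a subdeterminant of this matrix. The length of this subdeterminant is polynomial in the size of the original input. As all values lie in $[0,\ell]$, all $\ell$ programs have polynomial size. ∎

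We round this lottery by the method of pessimistic estimators (Raghavan 1988).

**Theorem 5.2.** *Let $L=\lceil\log_2(n+1)\rceil$. Given a weighted election, we can find in deterministic polynomial time an outcome $\mathbf o$ such that every group $S$ has a member $i$ with*
$$\mathit{sat}_i(\mathbf o)\ge\alpha(S)-\sqrt{2L\,\alpha(S)}.$$

*Proof.* Let $\mathbf x$ be given by Theorem 5.1. Let $k_i=\lfloor\mathit{sat}_i(\mathbf x)\rfloor$ and $I=\{i:k_i>2L\}$. For $i\in I$, set $g_i=\lceil\sqrt{2Lk_i}\,\rceil$ and $\theta_i=g_i/k_i\in(0,1]$. With the convention $0^0=1$, define
$$Z_i(\mathbf o)=(1-\theta_i)^{\mathit{sat}_i(\mathbf o)-(k_i-g_i)}.$$

Draw the winners of the rounds independently according to $\mathbf x$. Then
$$\mathbb E\big[(1-\theta_i)^{\mathit{sat}_i(\mathbf o)}\big]=\prod_t\Big(1-\theta_i\sum_{p\in s_{i,t}}x_{p,t}\Big)\le e^{-\theta_ik_i}.$$
As $k_i-g_i=(1-\theta_i)k_i$, inequality (1) gives $\mathbb E[Z_i]\le e^{-\theta_i^2k_i/2}\le e^{-L}<1/n$. Thus $\mathbb E[\sum_{i\in I}Z_i]<1$.

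Fix the winners one round at a time, each time minimizing the conditional expectation of $\sum_{i\in I}Z_i$. These expectations can be computed exactly in polynomial time from the product formula. The resulting outcome has $Z_i<1$ for all $i\in I$. Hence
$$\mathit{sat}_i(\mathbf o)\ge k_i-g_i+1>k_i-\sqrt{2Lk_i}\qquad\text{for all }i\in I.$$

If $\alpha(S)\le2L$, the claim for $S$ is vacuous. Otherwise, $S$ has a member $i\in I$ with $k_i\ge\alpha(S)$. The claim then follows because $z-\sqrt{2Lz}$ is increasing for $z\ge2L$. ∎

## 6 The (Semi-)Online Setting

An *online* rule sees the ballots and weights of round $t$ only when this round begins, and must then fix $o_t$. A *semi-online* rule also knows $\ell$ in advance. All rules in this section are deterministic.

### 6.1 An Impossibility Result for JR

Under uniform weights, PJR can be achieved online (Chandak et al. 2024). Turnout weights rule out even JR. The proof uses the knockout construction familiar from online load balancing (Azar et al. 1995).

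**Proposition 6.1.** *For every semi-online rule and every $k\ge2$, there is an election with turnout weights, $n=2^k$ voters, and two candidates in which some voter $i$ has $d(\{i\})=k/2$ and satisfaction $0$.*

*Proof.* Let $\ell=n-1$. The election has $k$ stages, and initially all voters are active. In each stage, we pair up the active voters and hold one round for each pair. In that round, each voter in the pair approves a single candidate, these candidates differ, and all other ballots are empty. The voter whose candidate wins becomes inactive. The last active voter has held weight $1/2$ in $k$ rounds and has lost all of them. ∎

### 6.2 An Online Rule with Logarithmic Loss

Fix a rational $\eta\in(0,1)$. The *redistribution rule* gives each voter a balance $b_i$, initially $1$. In round $t$, it selects a candidate $p$ that maximizes $\sum_{i\in N_{p,t}}b_i$; let $M_t$ be this maximum. Each voter in $N_{p,t}$ pays an $\eta$ fraction of her balance. The revenue goes to the owners of the round, so that voter $i$ receives $\eta w_{i,t}M_t$. Payments are recycled in a similar way in karma mechanisms (Elokda et al. 2024).

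**Theorem 6.2.** *For every weighted election and every group $S$, the outcome $\mathbf o$ of the redistribution rule satisfies*
$$\mathit{cov}_S(\mathbf o)\ge(1-\eta)\,d(S)-\frac1\eta\ln\frac n{|S|}.$$
*Under turnout weights, the same lower bound holds for the average satisfaction $\frac1{|S|}\sum_{i\in S}\mathit{sat}_i(\mathbf o)$.*

*Proof.* Balances remain positive, and their sum never exceeds $n$. Write $b(S)=\sum_{i\in S}b_i$ and $\lambda=-\ln(1-\eta)$.

Consider a round $t$. Let $\chi_i=1$ if $i$ approves $o_t$, and $\chi_i=0$ otherwise. The new balance of $i$ is
$$b_i'=(1-\eta\chi_i)b_i+\eta w_{i,t}M_t\ge(1-\eta)^{\chi_i}\,(b_i+\eta w_{i,t}M_t).\tag{8}$$
If $t\in T(S)$, then $M_t\ge b(S)$. Also, $\ln(1+\eta w_t(S))\ge w_t(S)\ln(1+\eta)$ by concavity.

Summing (8) over $S$, we see that the change in $\ln b(S)$ is at least the sum of two terms:

- $-\lambda$ if some member of $S$ approves $o_t$, and $0$ otherwise;
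- $w_t(S)\ln(1+\eta)$ if $t\in T(S)$, and $0$ otherwise.

As $b(S)$ starts at $|S|$ and never exceeds $n$, we obtain
$$d(S)\ln(1+\eta)-\lambda\,\mathit{cov}_S(\mathbf o)\le\ln\frac n{|S|}.\tag{9}$$
By (1), we have $(1-\eta)\lambda\le\eta-\eta^2/2\le\ln(1+\eta)$. Moreover, $\lambda\ge\eta$. Dividing (9) by $\lambda$ proves the first claim.

Under turnout weights, we track $\Phi=\frac1{|S|}\sum_{i\in S}\ln b_i$ instead. It starts at $0$ and, by concavity, never exceeds $\ln(n/|S|)$. If $t\in T(S)$, every member of $S$ has weight $1/n_t$. The function $z\mapsto\ln(1+c/z)$ is convex on $z>0$ for every $c\ge0$, so
$$\frac1{|S|}\sum_{i\in S}\ln\Big(1+\frac{\eta M_t}{n_tb_i}\Big)\ge\ln\Big(1+\frac{\eta M_t|S|}{n_t\,b(S)}\Big)\ge w_t(S)\ln(1+\eta).$$
By (8), in round $t$ the value $\Phi$ changes by at least $-\frac\lambda{|S|}\sum_{i\in S}\chi_i$, plus $w_t(S)\ln(1+\eta)$ if $t\in T(S)$. Summing over the rounds gives (9) with the average satisfaction in place of the coverage. ∎

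By Proposition 6.1, for every fixed $\eta$ the additive term in Theorem 6.2 cannot be replaced with $o(\log n)$.

### 6.3 Arbitrary Weights

The second part of Theorem 6.2 does not extend to arbitrary weights, even if the ballots never change.

**Theorem 6.3.** *For every semi-online rule and all integers $k,M\ge1$, there is a weighted election with $n=k2^k$ voters and the same ballots in every round that has the following property. Some group $S$ has $\alpha(S)=kM$, while each of its members has satisfaction below $3M$.*

*Consequently, there is no constant $c>0$ and function $g$ such that a semi-online rule always gives some member of each group $S$ satisfaction at least $c\,\alpha(S)-g(n)$.*

*Proof.* Partition the voters into sets $N_1,\dots,N_k$ of size $2^k$, and let $P=N_1\times\dots\times N_k$. In every round, each voter approves the tuples that contain her. Thus every round satisfies exactly one voter in each $N_j$.

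The election has $k$ phases, and phase $j$ has $2^{k-j}M$ rounds. Before phase $j$, exactly $(2^k-2^{k-j+1})M$ rounds have been held. Hence at least $2^{k-j+1}$ voters in $N_j$ have satisfaction below $M$. Let $A_j$ consist of $2^{k-j}$ of them. Each voter in $A_j$ receives weight $1$ in her own $M$ rounds of phase $j$, and all other weights in this phase are $0$.

Phases $j,\dots,k$ together have fewer than $2|A_j|M$ rounds. Therefore some voter $i_j\in A_j$ gains less than $2M$ during these phases, and ends with satisfaction below $3M$. The group $S=\{i_1,\dots,i_k\}$ agrees in every round, so $\alpha(S)=kM$.

For the last claim, take $k\ge4/c$ and $M\ge g(k2^k)$. ∎

## 7 Conclusion

We have shown that proportionality in temporal voting does not require a fixed electorate. For arbitrary round-dependent weights, EJR outcomes exist, PJR outcomes can be found in polynomial time, and EJR can be approximated in polynomial time up to an additive $O(\sqrt{\alpha\log n})$. Online, changing turnout forces a logarithmic additive loss, and arbitrary weights rule out every constant-factor approximation of EJR.

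The main open problem is whether exact EJR can be computed in polynomial time, even under turnout weights. Proposition 4.4 handles any single demand level, and Theorem 5.1 handles all levels fractionally, but we do not know how to handle all levels integrally. Further, Theorems 4.1 and 5.2 use different algorithms, and it would be useful to obtain both guarantees efficiently for one outcome. It is also natural to seek weighted versions of EJR+ and FJR+, for which prices might serve as a certificate.
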